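# A tight bound on the number of linear systems in deterministic methods for monotone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton-type methods for complementarity problems solve one linear system per iteration. We determine how many such systems are needed. We consider monotone linear complementarity problems in $n$ variables whose matrix, constant vector and some solution have norm at most one. The methods are deterministic, work with exact real numbers, and learn about the matrix only by solving linear systems in which it occurs once. For large $n$ and $\varepsilon\le n^{-3}$, the worst-case number of systems that is necessary and sufficient to reach a residual $\varepsilon$ has order $\min\{n,\sqrt n\log(1/\varepsilon)\}$. In this model the classical interior-point bound is therefore optimal in both parameters until it exceeds the cost of reading the matrix. The lower bound holds for symmetric positive definite matrices and has a counterpart for linear inequalities. The order $\sqrt n\log(1/\varepsilon)$ is also attained by a Newton homotopy for the unsmoothed Fischer–Burmeister equations of a slightly enlarged problem.

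*Keywords:* Linear complementarity problem; Semismooth Newton method; Interior-point method; Oracle complexity; Lower bound

## 1. Introduction

Given a positive semidefinite, possibly nonsymmetric, matrix $M\in\mathbb R^{n\times n}$ and a vector $q\in\mathbb R^n$, the monotone linear complementarity problem LCP$(M,q)$ asks for a vector $x$ such that

$$x\ge0,\qquad Mx+q\ge0,\qquad x^{\mathrm T}(Mx+q)=0 .$$

De Luca, Facchinei and Kanzow [4] showed that, under mild assumptions and even for nonlinear problems, global and quadratic convergence can be obtained with one linear system per iteration. Comparable earlier methods needed a complementarity problem or a quadratic program at each iteration. This leaves open how much a linear system can accomplish: how many of them does it take to solve one linear complementarity problem?

Interior-point methods reach an accuracy $\varepsilon$ with $O(\sqrt n\log(n/\varepsilon))$ systems [8,15], and a smoothing Newton method of the same order has recently been found [3]. The lower bounds that we know of concern particular families of methods:

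(a) Short-step primal-dual methods cannot improve on the classical order, because the central path is nearly a geodesic [13].

(b) Certain long-step methods need $\Omega(n^{1/3})$ iterations [17]. Redundant Klee–Minty cubes give nearly tight bounds for methods that follow the central path [5,11], and central paths can have exponentially many turns when the data are very large [1,2].

(c) The Harker–Pang globalization of Newton's method for the minimum function can need $n$ iterations [6].

None of these results excludes that another equation, merit function or linesearch, or a better use of past iterates, gives a much faster method. The local quadratic convergence in [4] also suggests that the cost of the dimension and the cost of the accuracy might be added instead of multiplied.

We prove that they must be multiplied. We allow any deterministic method that obtains its information on $M$ from linear systems in which $M$ or $M^{\mathrm T}$ occurs once. The other coefficients of these systems are arbitrary, and all other computations are free. For normalized problems, large $n$ and $\varepsilon\le n^{-3}$, the best such method needs

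$$\Theta\big(\min\{n,\ \sqrt n\,\log(1/\varepsilon)\}\big)$$

systems in the worst case, with no logarithmic gap between the two bounds. We also show that the equations used in [4] are flexible enough to attain the order $\sqrt n\log(1/\varepsilon)$. Once slack variables and one artificial variable are added, their Newton homotopy from a suitable point is a translate of the central path.

The lower bound uses a resisting oracle in the sense of Nemirovski and Yudin [12]; see [9] for bounds of this kind on the matrix-vector products needed for linear inequalities and matrix games. Our oracle has to resist a stronger operation, since solving a system removes any linear ill-conditioning at once. It answers each query with vectors that are large in a few new coordinates, and then eliminates these coordinates. We show that such an elimination costs only a factor $1+O(1/\sqrt n)$ in accuracy, for up to $n/8$ queries. The argument does not cover randomized methods or methods that read the entries of $M$ for free.

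Section 2 contains the background material, and Section 3 states the algorithm and the main theorem. Sections 4 and 5 construct the oracle. The main theorem is proved in Section 6, and Section 7 discusses its scope.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $e$ is the vector of ones, and $e_i$ is the $i$th unit vector. For an index set $J$, $x_J$ is the corresponding subvector of $x$. The orthogonal projector onto a subspace $W$ is $P_W$. Logarithms are natural.

## 2. Background material

### 2.1. Basic definitions

We measure accuracy with the Fischer–Burmeister function [7],

$$\phi(a,b):=\sqrt{a^2+b^2}-a-b,\qquad \Phi_i(x):=\phi\big(x_i,(Mx+q)_i\big).$$

The zeros of $\Phi$ are the solutions of LCP$(M,q)$.

**Definition 1.** The class $\mathcal P_n$ consists of the monotone problems in $n$ variables with $\|M\|\le1$ and $\|q\|\le1$ that have a solution $x^*$ with $\|x^*\|\le1$. An *$\varepsilon$-solution* is a vector $x$ with $\|\Phi(x)\|\le\varepsilon$.

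We shall use the following known facts.

**Proposition 2.** *It holds that*

(a) *$\phi$ is Lipschitz with constant $2$ in each argument, and $|\phi(a,b)|\le\sqrt{ab}$ for $a,b\ge0$;*

(b) *if $M$ is positive semidefinite and $D_a,D_b$ are positive definite diagonal matrices, then $D_a+D_bM$ is nonsingular;*

(c) *if $M$ is symmetric with eigenvalues in $[1/\kappa,1]$, then the solution $x^*$ exists, is unique, and satisfies $\|x-x^*\|\le\frac72\kappa\|\Phi(x)\|$ for all $x\in\mathbb R^n$.*

Part (a) is elementary, and part (b) is a special case of [4, Lemma 18]. Part (c) combines the error bound $\|x-x^*\|\le\kappa(1+\|M\|)\|\min\{x,Mx+q\}\|$ of [14] with the inequality $(2-\sqrt2)|\min\{a,b\}|\le|\phi(a,b)|$ of [18].

### 2.2. Methods based on linear systems

**Definition 3.** A *query* consists of matrices $C_0\in\mathbb R^{s\times s}$, $C_1\in\mathbb R^{s\times n}$, $C_2\in\mathbb R^{n\times s}$ and a vector $h\in\mathbb R^s$, with $s$ arbitrary. An *answer* is any nonzero pair $(d,\tau)$ with $\tau\in\{0,1\}$ and

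$$(C_0+C_1MC_2)\,d=\tau h. \tag{1}$$

Queries with $M^{\mathrm T}$ in place of $M$ are also allowed. A *method* receives $n$, $q$ and $\varepsilon$. It chooses each query, and finally its output, as an arbitrary deterministic function of these data and of the previous answers.

We denote by $N(n,\varepsilon)$ the least $T$ such that some method finds an $\varepsilon$-solution with at most $T$ queries, for every problem in $\mathcal P_n$ and every choice of answers.

If the matrix in (1) is nonsingular, the only answer is the solution of the system. The case $\tau=0$ merely ensures that singular systems have an answer too.

Products with $M$ or $M^{\mathrm T}$ are queries. So are systems with a matrix $D_a+D_bM$, a principal submatrix of $M$, a bordered matrix, or $M$ plus any known correction. A linesearch along $d$ is free once $Md$ is known. Thus an iteration of the algorithm in [4], with its gradient safeguard and either of its linesearches, takes a bounded number of queries. The same is true for the usual interior-point, smoothing Newton, active-set and Douglas–Rachford methods.

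We also need a geometric form of Definition 3.

**Definition 4.** A *query to a subspace* $W\subseteq\mathbb R^n$ is a subspace $E\subseteq\mathbb R^n\times\mathbb R^n$ with $\dim E>n$. An answer is any nonzero element of $E\cap(W\times W^\perp)$.

An answer exists because $W\times W^\perp$ has dimension $n$. For example, let $W$ be the kernel of the constraint matrix of a linear program, let $D$ be a positive definite diagonal matrix, and let $h\ne0$. The query $E=\{(u,v):u+Dv\in\operatorname{span}\{h\}\}$ then returns a primal-dual Newton direction.

### 2.3. Reformulation of LCP$(M,q)$

Consider a problem in $\mathcal P_n$. As is customary for interior-point methods [8], we add an artificial variable. Let $\bar n:=n+1$, let $\bar e\in\mathbb R^{\bar n}$ be the vector of ones, and set

$$p:=5e-Me-q,\qquad \bar M:=\begin{pmatrix}M&p\\-p^{\mathrm T}&0\end{pmatrix},\qquad \bar q:=\begin{pmatrix}q\\5+p^{\mathrm T}e\end{pmatrix}.$$

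Then $\bar M$ is positive semidefinite and $\bar M\bar e+\bar q=5\bar e$.

**Lemma 5.** *Let $u\ge0$ and $v:=\bar Mu+\bar q\ge0$, and put $\gamma:=u^{\mathrm T}v$. Then $x:=(u_1,\dots,u_n)$ satisfies $\|\Phi(x)\|\le\sqrt\gamma+14\sqrt n\,\gamma$.*

**Proof.** Let $u^*:=(x^*,0)$ and $v^*:=\bar Mu^*+\bar q$. Since $p^{\mathrm T}e\ge4n-\sqrt n$ and $\|p\|\le6\sqrt n+1$,

$$v^*_{\bar n}=5+p^{\mathrm T}e-p^{\mathrm T}x^*\ge4n-7\sqrt n+4\ge1 .$$

Hence $u^*$ and $v^*$ are nonnegative and complementary. Monotonicity gives $0\le(u-u^*)^{\mathrm T}(v-v^*)\le\gamma-u_{\bar n}$. Therefore $Mx+q=(v_1,\dots,v_n)-u_{\bar n}p$ lies within $7\sqrt n\,\gamma$ of $(v_1,\dots,v_n)$, and Proposition 2(a) completes the proof. □

With slack variables, the enlarged problem is the semismooth system

$$H(x,y):=\begin{pmatrix}y-\bar Mx-\bar q\\ \big(\phi(x_i,y_i)\big)_{i=1}^{\bar n}\end{pmatrix}=0 .$$

## 3. The algorithm and the main theorem

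The algorithm makes one Newton step on $H(z)=tH(z^0)$ for each value of $t$ in a geometric sequence. This is the classical Newton homotopy; see, e.g., [16].

**Algorithm.**

*Data:* A problem in $\mathcal P_n$, $\varepsilon\in(0,1)$, $\eta=10^{-3}$, $\theta=\eta/\sqrt{\bar n}$, and $w_k=\sqrt{10}\,(1-\theta)^k$.

*Step 0:* Set $z^0=(x^0,y^0)=\big((1-w_0)\bar e,\ (5-w_0)\bar e\big)$ and $k=0$.

*Step 1* (Stopping criterion). If $\bar n w_k^2\le\varepsilon^2/(28\sqrt n)$, return the first $n$ components of $x^k+w_k\bar e$.

*Step 2* (Search direction). Solve

$$H'(z^k)\,d^k=-H(z^k)+(1-\theta)^{k+1}H(z^0). \tag{2}$$

*Step 3* (Update). Set $z^{k+1}=z^k+d^k$, increase $k$ by one, and go to Step 1.

The starting point is explained by the level curves of $\phi$. For $w>0$, the curve $\phi(a,b)=w$ is the branch of the hyperbola $(a+w)(b+w)=w^2/2$ on which both factors are positive. Along the homotopy, the shifted points $(x+w\bar e,\,y+w\bar e)$ therefore form the central path of LCP$(\bar M,\bar q)$.

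The following theorem, proved in Section 6, is our main result.

**Theorem 6.** *It holds that*

(a) *For every problem in $\mathcal P_n$ the algorithm is well defined, and it returns an $\varepsilon$-solution after $O(\sqrt n\log(2n/\varepsilon))$ queries.*

(b) *Let $n\ge2\cdot10^6$, let $T$ be an integer with $0\le T\le n/8$, and set*

$$R:=\sqrt n\,\exp\big(2400\,T/\sqrt n\big). \tag{3}$$

*For every method that makes at most $T$ queries, there are a problem in $\mathcal P_n$ and answers to the queries for which the output $x$ satisfies*

$$\|\Phi(x)\|>\frac1{256R^5},\qquad \|x-x^*\|\ge\tfrac12\|x^*\| .$$

*The matrix of this problem is symmetric positive definite, with condition number at most $16R^4$.*

(c) *There are absolute constants $c,C>0$ such that, for $n\ge2\cdot10^6$ and $0<\varepsilon\le n^{-3}$,*

$$c\min\{n,\sqrt n\log(1/\varepsilon)\}\le N(n,\varepsilon)\le C\min\{n,\sqrt n\log(1/\varepsilon)\}.$$

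The order in point (a) is that of [8], and its proof adapts the usual short-step analysis. The main contribution is point (b), which rests on two questions. Can every query be answered by vectors that are large in a few coordinates, chosen largely by the oracle? Can these coordinates be chosen so that the accumulated answers remain compatible with two very different problems of controlled size? Sections 4 and 5 answer them in turn.

## 4. Answers with large components

We say that a vector $\xi$ *straddles* a pair of indices if one of the two corresponding components is at least $\|\xi\|/40$ and the other is at most $-\|\xi\|/40$. The zero vector straddles every pair.

**Lemma 7.** *Let $m\ge10^6$, let $E\subseteq\mathbb R^m\times\mathbb R^m$ be a subspace with $\dim E>m$, and let $J\subseteq\{1,\dots,m\}$ satisfy $|J|\ge9m/10$. Then there is a nonzero $(\xi,\zeta)\in E$ with $\xi^{\mathrm T}\zeta=0$ such that $\xi$ and $\zeta$ straddle disjoint pairs contained in $J$.*

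**Proof.** We may assume $\dim E=m+1$. We call $1,\dots,2m$ *positions*, and we say that the positions $i$ and $m+i$ both have index $i$.

We begin with a selection argument. Let $P$ be an orthogonal projector of $\mathbb R^{2m}$, and let $f^+,f^-$ be vectors of norm at most one. Call the first or second half of the positions *rich* if the diagonal entries of $P$ in it have sum at least $m/3$. We claim that two positions can be chosen in each rich half so that all chosen positions have distinct indices in $J$ and satisfy

$$P_{ii}\ge\tfrac16,\qquad |P_{ij}|\le\tfrac1{100}\ \ (i\ne j),\qquad |f_i^\pm|\le\tfrac1{100}. \tag{4}$$

Indeed, since $P_{ii}\le1$, a rich half contains at least $m/5$ positions with $P_{ii}\ge1/6$. At least $m/10\ge10^5$ of these have their index in $J$. A vector of norm at most one has at most $10^4$ components of modulus greater than $1/100$. If we choose the positions one at a time, then $f^\pm$, the columns of $P$ at the positions already chosen, and the indices already used exclude at most $5\cdot10^4+3$ candidates. This proves the claim.

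*Case 1: $E\cap(\mathbb R^m\times\{0\})$ has dimension at least $m/3$.* Let $P$ project onto this intersection, and take $f^\pm=0$. The first half is rich. For two positions $i,j$ as in (4), the vector $P(e_i-e_j)=(\xi,0)$ has norm at most $\sqrt2$, with $\xi_i\ge1/10$ and $\xi_j\le-1/10$. It has the required properties. The same argument applies if $E\cap(\{0\}\times\mathbb R^m)$ has dimension at least $m/3$.

*Case 2: both intersections have dimension less than $m/3$.* The assertion does not change if we replace $E$ by $E_\lambda:=\{(\lambda\xi,\zeta):(\xi,\zeta)\in E\}$ with $\lambda>0$. Let $\sigma_1,\dots,\sigma_{m+1}\in[0,1]$ be the eigenvalues of the quadratic form $\|\xi\|^2$ on $E$. The diagonal entries of the projector onto $E_\lambda$ in the first half have sum

$$\sum_{l=1}^{m+1}\frac{\lambda^2\sigma_l}{\lambda^2\sigma_l+1-\sigma_l}.$$

As $\lambda\to0$, this sum tends to the number of eigenvalues equal to one, which is less than $m/3$. As $\lambda\to\infty$, it tends to the number of positive eigenvalues, which exceeds $2m/3$. After rescaling we may thus assume that it equals $(m+1)/2$. Both halves are then rich for $P:=P_E$.

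Let $Q(\xi,\zeta):=2\xi^{\mathrm T}\zeta$, so that $|Q(g)|\le\|g\|^2$ for all $g$. Since $\dim E>m$, the subspace $E$ contains unit vectors $f^+$ of the form $(\xi,\xi)$ and $f^-$ of the form $(\xi,-\xi)$. They satisfy $Q(f^\pm)=\pm1$.

Choose $i,j$ in the first half and $i',j'$ in the second half according to (4), and put

$$g:=P(e_i-e_j+e_{i'}-e_{j'}).$$

Then $\|g\|\le2$. Take $f\in\{f^+,f^-\}$ with $Q(f)Q(g)\le0$. The roots of the quadratic $t\mapsto Q(g+tf)$ have product $Q(g)/Q(f)\in[-4,0]$. Hence they are real, and one of them satisfies $|t|\le2$.

For this root, $g+tf$ belongs to $E$, has norm at most $4$, and has orthogonal halves. Its components at $i$ and $i'$ are at least $\frac16-\frac3{100}-\frac2{100}>\frac1{10}$, and those at $j$ and $j'$ are less than $-\frac1{10}$. This is the required vector. □

## 5. Indistinguishable subspaces

By Farkas' lemma, exactly one of $W$ and $W^\perp$ contains a nonnegative vector with first component one. We now show that both cases can be kept possible for a long time, with certificates of controlled size.

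**Theorem 8.** *Let $n$, $T$ and $R$ be as in Theorem 6(b). For every deterministic strategy that makes at most $T$ queries to a subspace of $\mathbb R^n$, there are subspaces $W_+$ and $W_-$ and a sequence of answers valid for both, such that $W_+$ contains a vector $a$ and $W_-^\perp$ contains a vector $b$ with*

$$a\ge0,\qquad b\ge0,\qquad a_1=b_1=1,\qquad \|a\|_1\le R,\qquad\|b\|_1\le R .$$

**Proof.** We may assume that exactly $T$ queries are made. Put $\omega:=1+2400/\sqrt n$.

*The state of the oracle.* At the $j$th query we record vectors $u^j,v^j\in\mathbb R^n$, either of which may be zero. A nonzero $u^j$ is assigned a pair of indices $B_j$, and a nonzero $v^j$ is assigned a pair $A_j$. For a zero vector the corresponding set is empty. All these sets are disjoint and avoid the index $1$. Let $L_j$ be the set of indices not assigned before the $j$th query. Since a query assigns at most four indices, $|L_j|\ge n/2$.

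We maintain the following properties.

(i) $(u^l)^{\mathrm T}v^j=0$ for all $l$ and $j$.

(ii) For $l<j$, the vector $u^j$ vanishes on $B_l$ and $v^j$ vanishes on $A_l$.

(iii) If $u^j\neq0$, then $u^j_{L_j}$ has norm one and straddles $B_j$. If $v^j\ne0$, then $v^j_{L_j}$ has norm one and straddles $A_j$.

(iv) Every $i\in A_j\cup B_j$ satisfies

$$\sum_{l<j}\omega^l\big(|u^l_i|+|v^l_i|\big)\le\frac{\omega^j}{80}. \tag{5}$$

At a given stage, let $A$ and $B$ be the unions of the sets $A_l$ and $B_l$, and let $L$ be the set of the remaining indices. Define

$$X:=\{x: x_B=0,\ x^{\mathrm T}v^l=0\text{ for all }l\},\qquad U:=\operatorname{span}\{u^l\}+\{x\in X:x_L=0\},$$

$$Y:=\{y: y_A=0,\ y^{\mathrm T}u^l=0\text{ for all }l\},\qquad V:=\operatorname{span}\{v^l\}+\{y\in Y:y_L=0\}.$$

For $x\in X$ and $y\in Y$ we have

$$x^{\mathrm T}y=x_L^{\mathrm T}y_L . \tag{6}$$

Together with (i), this shows that $U\perp V$.

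The spaces $U$ and $V$ can only grow. Indeed, a vector $x\in X$ with $x_L=0$ is supported on $A$. It therefore vanishes on all later pairs, and by (ii) it is orthogonal to all later vectors $v^j$. The same holds for $Y$. We shall ensure that every answer lies in $U\times V$ once the state has been updated.

*Answering a query.* Let $E$ be the $j$th query, so that $L=L_j$, and put $m:=|L|$. By (ii) and (iii), the restrictions to $B$ of the nonzero vectors $u^l$ are linearly independent. Hence $\operatorname{span}\{u^l\}$ has dimension $|B|/2$ and meets $X$ only in zero. Since $\dim X\ge n-|B|-|A|/2$, and similarly for $Y$, the space

$$S:=\big(\operatorname{span}\{u^l\}\oplus X\big)\times\big(\operatorname{span}\{v^l\}\oplus Y\big)$$

has dimension at least $2n-|A|-|B|=n+m$. Therefore $\dim(E\cap S)>m$.

Define $\pi:S\to\mathbb R^L\times\mathbb R^L$ by $\pi(u+x,\,v+y):=(x_L,y_L)$, using the two direct sums. Its kernel is $U\times V$. If $E$ contains a nonzero element of this kernel, we return that element and set $u^j=v^j=0$. Otherwise $E':=\pi(E\cap S)$ has dimension greater than $m$.

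In this second case, let $J$ be the set of indices $i\in L\setminus\{1\}$ that satisfy (5). Since $L\subseteq L_l$ for $l<j$, property (iii) gives $\|u^l_L\|_1\le\sqrt m$ and $\|v^l_L\|_1\le\sqrt m$. The sum over $i\in L$ of the left-hand side of (5) is thus at most

$$\frac{2\sqrt m\,\omega^j}{\omega-1}=\frac{\sqrt{mn}\,\omega^j}{1200}.$$

At most $\sqrt{mn}/15\le0.095\,m$ indices of $L$ can then violate (5), so that $|J|\ge9m/10$.

Apply Lemma 7 to $E'$ and $J$. We return the element $(u+x,\,v+y)$ of $E\cap S$ that is mapped by $\pi$ to the resulting vector $(\xi,\zeta)$. We set $u^j:=x/\|\xi\|$ if $\xi\ne0$, and $u^j:=0$ otherwise. We define $v^j$ from $y$ and $\zeta$ in the same way, and we take $B_j$ and $A_j$ from Lemma 7.

Properties (ii), (iii) and (iv) hold by construction. Property (i) follows from the definitions of $X$ and $Y$, from (6), and from $\xi^{\mathrm T}\zeta=0$. If $\xi=0$ then $x$ already belongs to $U$, and if $\zeta=0$ then $y$ already belongs to $V$. In every case the answer lies in the updated space $U\times V$.

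*The certificates.* After the last query we construct $a$ by back substitution. Start from $a=e_1$ and consider $j=T,T-1,\dots,1$. If $v^j=0$, put $\alpha_j:=0$. Otherwise $v^j$ has components of both signs on $A_j$. We can therefore add $\alpha_je_{i_j}$ to $a$, with $i_j\in A_j$ and $\alpha_j\ge0$, so as to obtain $a^{\mathrm T}v^j=0$. By (ii), this preserves the equations $a^{\mathrm T}v^l=0$ for $l>j$. The final vector satisfies $a\ge0$, $a_1=1$ and $a\in X$.

By (iii) we have $|v^j_1|\le1$ and, if $v^j\ne0$, also $|v^j_{i_j}|\ge1/40$. Hence

$$\alpha_j\le40+40\sum_{l>j}\alpha_l\,|v^j_{i_l}| ,$$

where terms with $v^l=0$ are omitted. We multiply by $\omega^j$, sum over $j$, and apply (5) at each index $i_l$. This gives

$$\sum_{j=1}^T\omega^j\alpha_j\le40\sum_{j=1}^T\omega^j+\frac12\sum_{l=1}^T\omega^l\alpha_l .$$

Since $\omega^j\ge\omega$, it follows that $\sum_j\alpha_j\le80\,\omega^T/(\omega-1)=\sqrt n\,\omega^T/30$. Consequently

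$$\|a\|_1\le1+\sqrt n\,\omega^T/30\le R .$$

The same construction with the vectors $u^j$ and the pairs $B_j$ gives a nonnegative $b\in Y$ with $b_1=1$ and $\|b\|_1\le R$.

By (6) and the definitions of $X$ and $Y$, we have $a\perp V$ and $b\perp U$. Set

$$W_+:=U+\operatorname{span}\{a\},\qquad W_-:=\big(V+\operatorname{span}\{b\}\big)^\perp .$$

Both subspaces contain $U$ and are orthogonal to $V$. All the answers are therefore valid for both. □

## 6. Proof of the main theorem

**Proof of point (a) of Theorem 6.** At iteration $k$, write $(x,y):=z^k$, $w:=w_k$, and

$$\mu:=w^2/2,\qquad u:=x+w\bar e,\qquad v:=y+w\bar e,\qquad \rho_i:=1-u_iv_i/\mu .$$

We prove by induction that

$$u>0,\qquad v=\bar Mu+\bar q>0,\qquad\|\rho\|\le\eta. \tag{7}$$

For $k=0$ this holds with $\rho=0$. Moreover

$$H(z^0)=w_0\,(\bar M\bar e-\bar e,\ \bar e). \tag{8}$$

Assume (7). In what follows, operations on vectors are componentwise. Put $r:=\sqrt{x^2+y^2}$, $s:=u+v-w$ and $\delta:=\phi(x,y)-w=r-s$. A direct calculation gives $r^2-s^2=2\mu\rho$, and hence

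$$r\delta=\mu\rho+\delta^2/2 . \tag{9}$$

From $uv\ge(1-\eta)\mu$ we get $s\ge(u+v)/4$. Since $\delta=2\mu\rho/(r+s)$,

$$|\delta|\,(u+v)\le8\mu|\rho|,\qquad|\delta|\le5\sqrt\mu\,|\rho|,\qquad|\delta|\le9\eta\min\{u,v\}. \tag{10}$$

Thus $u':=r-y=u+\delta$ and $v':=r-x=v+\delta$ are positive, with $u'v'\ge0.98\mu$. In particular $r>0$, so $H$ is differentiable at $z^k$. The partial derivatives of $\phi$ are $-v'/r$ and $-u'/r$, and system (2) is nonsingular by Proposition 2(b).

Write $d^k=(\Delta x,\Delta y)$. The increments of $u$ and $v$ are $\Delta u=\Delta x-\theta w\bar e$ and $\Delta v=\Delta y-\theta w\bar e$. By (8), the first block of (2) says that $\Delta v=\bar M\Delta u$, so the equation in (7) is preserved. The second block reads $v'\Delta x+u'\Delta y=r(\delta+\theta w)$. Using (9) and $u'+v'-r=w+\delta$, we can write it as

$$v'\Delta u+u'\Delta v=\mu(\rho-2\theta)+f,\qquad f:=\delta^2/2-\theta w\delta . \tag{11}$$

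By (10), $\|f\|\le21\eta^2\mu$. The right-hand side of (11) therefore has norm at most $3.1\,\eta\mu$.

Divide (11) by $\sqrt{u'v'}$. The left-hand side becomes the sum of $\Delta u\sqrt{v'/u'}$ and $\Delta v\sqrt{u'/v'}$, whose inner product is $\Delta u^{\mathrm T}\bar M\Delta u\ge0$. Hence the squared norms of these two vectors have sum at most $10\eta^2\mu$, and

$$\|\Delta u\,\Delta v\|\le5\eta^2\mu,\qquad|\Delta u|\le4\eta u,\qquad|\Delta v|\le4\eta v .$$

In particular, the new vectors are positive. By (11),

$$(u+\Delta u)(v+\Delta v)-(1-\theta)^2\mu=f-\theta^2\mu-\delta(\Delta u+\Delta v)+\Delta u\,\Delta v .$$

The norm of the right-hand side is at most $(21+1+32+5)\eta^2\mu\le\eta(1-\theta)^2\mu$. This completes the induction.

By (7), $u^{\mathrm T}v\le2\bar n\mu=\bar nw^2$. Lemma 5 and the test in Step 1 show that the output is an $\varepsilon$-solution. The test is met after $O(\sqrt n\log(2n/\varepsilon))$ iterations. The calculation of $p$ is one query, and so is each system (2). □

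**Proof of point (b) of Theorem 6.** Let $\kappa:=16R^4$. To each subspace $W\subseteq\mathbb R^n$ we associate the problem with

$$M=\kappa^{-1}P_W+P_{W^\perp},\qquad q=-\kappa^{-1}e_1 . \tag{12}$$

The vector $q$ does not depend on $W$. By complementarity, the solution satisfies

$$\|x^*\|^2\le\kappa\,(x^*)^{\mathrm T}Mx^*=x_1^* . \tag{13}$$

Hence $\|x^*\|\le1$, and the problem belongs to $\mathcal P_n$.

We first show that a query (1) can be answered with at most one query to $W$. Consider the space of all $(d,\tau,u,v)\in\mathbb R^s\times\mathbb R\times\mathbb R^n\times\mathbb R^n$ with

$$C_2d=u+v,\qquad C_0d+C_1(\kappa^{-1}u+v)=\tau h .$$

It does not depend on $W$, and its dimension is at least $n+1$. If it contains a nonzero element with $u=v=0$, then the corresponding $(d,\tau)$ satisfies (1) for every $M$. Otherwise its projection $E$ onto the variables $(u,v)$ has dimension greater than $n$, and we submit $E$ as a query to $W$. The answer $(u,v)\in W\times W^\perp$ satisfies $u+v\ne0$ and $M(u+v)=\kappa^{-1}u+v$. The corresponding $(d,\tau)$ is therefore nonzero and satisfies (1). In both cases we rescale to obtain $\tau\in\{0,1\}$. Transposed queries need no separate treatment, because $M$ is symmetric.

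The given method thus defines a strategy to which Theorem 8 applies. It returns the same vector $x$ for the problems associated with $W_+$ and $W_-$. We compare the solutions of these two problems.

For $W_+$ we have $Ma=a/\kappa$. Hence $0\le a^{\mathrm T}(Mx^*+q)=(a^{\mathrm T}x^*-1)/\kappa$, and so

$$\|x^*\|\ge1/R . \tag{14}$$

For $W_-$ we have $Mb=b$. The Cauchy–Schwarz inequality and (13) give

$$x_1^*\le b^{\mathrm T}x^*=b^{\mathrm T}Mx^*\le\|b\|\sqrt{(x^*)^{\mathrm T}Mx^*}\le R\sqrt{x_1^*/\kappa}.$$

Thus $x_1^*\le R^2/\kappa$, and by (13),

$$\|x^*\|\le1/(4R). \tag{15}$$

We choose $W_+$ if $\|x\|<1/(2R)$, and $W_-$ otherwise. In either case,

$$\|x-x^*\|\ge\max\{\tfrac12\|x^*\|,\ 1/(4R)\}.$$

Proposition 2(c) now yields $\|\Phi(x)\|\ge1/(14\kappa R)>1/(256R^5)$. □

**Proof of point (c) of Theorem 6.** The $n$ products $Me_i$ determine $M$, so $N(n,\varepsilon)\le n$. Together with point (a), this gives the upper bound.

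By point (b), $N(n,\varepsilon)>T$ for every integer $T\ge0$ such that

$$T\le\min\Big\{\frac n8,\ \frac{\sqrt n}{12000}\,\log\frac1{256\,n^{5/2}\varepsilon}\Big\}.$$

For $n\ge2\cdot10^6$ and $\varepsilon\le n^{-3}$, the logarithm is at least $\frac16\log(1/\varepsilon)-\log256\ge\frac1{30}\log(1/\varepsilon)$. This gives the lower bound. □

The same arguments settle the corresponding question for linear inequalities.

**Corollary 9.** *Let $n\ge2\cdot10^6$ and $R\ge n$. Suppose it is known that $W$ or $W^\perp$ contains a nonnegative vector with first component one and $\ell_1$-norm at most $R$. The worst-case number of queries to $W$ that the best deterministic strategy needs to decide which case holds is $\Theta(\min\{n,\sqrt n\log R\})$.*

**Proof.** The lower bound follows from Theorem 8, because $\log(R/\sqrt n)\ge\frac12\log R$.

For the upper bound, the $n$ queries $\{(u,v):u+v\in\operatorname{span}\{e_i\}\}$ determine $P_W$. Alternatively, we can apply the algorithm to (12) with $\kappa=16R^4$ and $\varepsilon=1/(256R^5)$. As shown above, this takes $O(\sqrt n\log R)$ queries to $W$. By Proposition 2(c), the output is at distance less than $1/(4R)$ from $x^*$, so it distinguishes (14) from (15). □

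**Remark 10.** Take $T=\lfloor n/8\rfloor$ in Theorem 6(b). There is then a symmetric positive definite problem, with condition number $\exp(O(\sqrt n))$, on which the relative error is still at least $1/2$ after $T$ systems. The algorithm of [4] converges globally and quadratically on every such problem. Nevertheless, for this algorithm and for any other method in the sense of Definition 3, order $n$ systems may be needed before even this modest accuracy is reached.

## 7. Concluding remarks

We have determined, up to absolute constants, the number of linear systems that deterministic methods need for normalized monotone linear complementarity problems at accuracy $\varepsilon\le n^{-3}$. Within this model, no choice of NCP-function, barrier, smoothing or linesearch improves on $\min\{n,\sqrt n\log(1/\varepsilon)\}$. The Fischer–Burmeister equations attain the optimal order whenever the second term is the smaller one.

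The model has definite limits. The hard problem has real entries and depends on the method, and the constants are far too large to say anything about problems of practical size. Each right-hand side counts as a system, even when a factorization is reused. Systems in which $M$ occurs twice, such as the Levenberg–Marquardt equations, are not covered. Neither are randomized techniques such as the estimation of leverage scores in [10]. The theorem does imply that a method with a better worst-case order must step outside Definition 3. We do not know whether randomization alone is enough.
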